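# Serial Dependence Can Remove the Detectability Boundary for Location–Scale Changes under Dynamic Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent observations, Huber contamination at rate ε can hide a location or scale change of order ε forever. This paper shows that the obstruction can disappear when the inliers are serially dependent. Observations are replaced independently, with unknown probabilities at most ε, by outliers whose laws vary arbitrarily in time but do not react to the data.

For Gaussian AR(1) inliers with autocorrelation ρ there is a phase transition at |ρ| of order ε. If |ρ| ≤ cε, every change of size at most cε can be masked exactly. If |ρ| ≥ Cε, a detector tuned to ε and ρ, with unknown baseline and anytime false-alarm control, detects every nonzero change that follows a long enough pre-change segment. The minimax delay for a small change of size κ then lies between two powers of 1/κ whose exponents have order log(1/ε)/log(|ρ|/ε). For location changes with ε ≪ |ρ| ≤ ε^{3/4}, both exponents are asymptotic to twice this ratio.

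For small ε, the detection result extends to known symmetric marginal shapes with a positive continuous density and known Gaussian-copula ARMA dependence, pure moving averages excepted. Finally, for Gaussian AR(1) inliers with small ε and |ρ| at most a fixed positive power of ε, a history-adaptive contaminant can again mask changes of order ε.

**Keywords:** online change-point detection; Huber contamination; location–scale model; serial dependence; identifiability; detection delay.

## 1. Introduction

A robust monitor must decide whether a shift in a data stream comes from the inliers or from the outliers. In the dynamic Huber model, each observation is replaced with probability at most ε by a draw from a law that may change arbitrarily with time [5], [6].

Naji [1] monitors location and scale in this model by summing two bounded scores and subtracting a contamination budget. The resulting delay bound is void when the signal is below a multiple of ε. With independent inliers no method avoids such a boundary, because two laws within total variation ε/(1−ε) can be contaminated into the same law [3], [4].

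### 1.1 Research gap

Temporal dependence and history-adaptive contamination are listed in [1] as two separate limitations, each calling for a different concentration inequality. The question here is whether they also change *which changes can be detected*. They do, and in opposite directions.

A short-lag statistic does not settle the matter, since a deterministic outlier sequence can imitate a dependent process. The outliers cannot, however, choose their times: they fill k given positions with probability at most ε^k. Dependence among AR(1) inliers survives along k consecutive positions with strength about |ρ|^k. The results below come from the competition between these two rates.

**Table 1. Changes that contamination can hide.**

| Work | Inliers | Contaminant | Hidden changes |
|---|---|---|---|
| [3]–[6] | Independent | Static or dynamic | All sufficiently small ones |
| Theorem 2 | Gaussian AR(1), $\lvert\rho\rvert\le c\varepsilon$ | Dynamic | All up to $c\varepsilon$ |
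| Theorem 1 | AR(1), $\lvert\rho\rvert\ge C\varepsilon$ | Dynamic | None |
| Theorem 1 | ARMA but not MA, small ε | Dynamic | None |
| Theorem 4 | Gaussian AR(1), $\lvert\rho\rvert\le\varepsilon^p$, small ε | History-adaptive | All up to $c_p\varepsilon$ |

### 1.2 Contributions

1. Multiplying bounded scores along time gives consistent location and scale estimators at a fixed contamination rate, provided dependence is strong enough relative to that rate. This yields a detector with no detectability boundary (Proposition 1, Theorem 1).
2. For Gaussian AR(1) inliers, autocorrelation of order at least ε is necessary as well as sufficient (Theorem 2).
3. For the same inliers, the delay exponent is determined up to a constant factor whenever |ρ| ≥ Cε. It is determined asymptotically for location changes when ε ≪ |ρ| ≤ ε^{3/4} (Theorem 3, Corollary 1).
4. For weakly correlated Gaussian AR(1) inliers, dynamic and history-adaptive contamination can differ in identifiability itself (Theorem 4).

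## 2. Materials and Method

### 2.1 Review of related literature

**Contamination and change detection.** The model and its minimax theory originate with Huber [2], [3]; Chen, Gao and Ren [4] give a general decision theory. Li and Yu [5] introduced dynamic contamination into change-point analysis. Tang et al. [6] obtain nearly minimax online delays for univariate mean changes, including a regime where detection is impossible. These works assume independence. The comparison of a first and a last window used below follows [6].

**Dependent data.** Replacement outliers in time series were formalized by Martin and Yohai [7]. They and Künsch [8] measure and limit the resulting bias. Bhatia et al. [9] estimate autoregressive coefficients consistently when the outlier fraction is of order 1/log n. The idea that dependence can restore identifiability is known for hidden Markov models [10], where the nuisance law is fixed in time.

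**Adaptive contaminants.** For independent data, adaptivity can raise the sample size needed for testing [11], although on finite domains it costs only a polynomial factor [12].

### 2.2 Model and problem formulation

Let $(\xi_t)$ be a stationary Gaussian ARMA process with $N(0,1)$ marginals and autocorrelations $\rho(j)$. In the AR(1) case $\rho(j)=\rho^j$ with $|\rho|<1$. Let $G$ be a known distribution function with a positive, continuous, symmetric density. Put $Q=G^{-1}\circ\Phi$ and $\zeta_t=Q(\xi_t)$. The inliers and observations are
$$Y_t=\mu(t)+\sigma(t)\zeta_t,\qquad X_t=(1-I_t)Y_t+I_tW_t. \tag{1}$$

Here $I_t\sim\text{Bernoulli}(\varepsilon(t))$ and $W_t\sim H(t)$ are mutually independent and independent of $\xi$. The sequences $\varepsilon(t)\le\varepsilon$ and $H(t)$ are deterministic, unknown and otherwise arbitrary. The envelope $\varepsilon\in(0,1/2)$ is known. When $\xi$ is white noise, this is the contamination model of [1]. The inliers are *Gaussian* when $G=\Phi$.

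**Hypotheses.** Under $H_0$ the parameters equal an unknown $(\mu_0,\sigma_0)$ at all times. Under $H_1$ they switch to $(\mu_1,\sigma_1)$ for $t>\tau$. Define
$$\kappa_\mu=\frac{|\mu_1-\mu_0|}{\max(\sigma_0,\sigma_1)},\qquad \kappa_\sigma=\Big|\log\frac{\sigma_1}{\sigma_0}\Big|,\qquad \kappa=\kappa_\mu+\kappa_\sigma .$$
A stopping time $\hat t$ has *level* α if $\Pr(\hat t<\infty)\le\alpha$ under $H_0$ for every contamination.

### 2.3 Tuning assumptions

The predictors $\mathbb E[\xi_{t+i}\mid \xi_s,\,s\le t]$, $i\ge0$, span a space of finite dimension $d$. An orthonormal basis $Z_t$ of it, shifted in time, is a stationary Gaussian Markov chain with $N(0,I_d)$ marginals, and $\xi_t=h(Z_t)$ for a linear function $h$ [13].

Let $\Xi=\mathbb E Z_1Z_0^{\top}$ and let $\chi(j)$ be the operator norm of $\Xi^j$. Then $\chi$ is nonincreasing and submultiplicative, and $\chi(j)\ge|\rho(j)|$. For AR(1), $Z=\xi$ and $\chi(j)=|\rho|^j$.

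A *tuning* consists of $J\ge2$, $\bar r>0$ and lags $\ell,L_1,L_2,\dots$. Write
$$\eta=\varepsilon+\bar r^{4/3},\qquad \vartheta=C_*\eta/\bar r,$$
where $C_*=C_*(G,J)$ is a large constant fixed in Proposition 1. The tuning is *valid* if:

- (a) $\bar r/2\le|\rho(\ell)|\le\bar r$ and $\vartheta\le1/2$;
- (b) $\ell\le L_k\le Jk\ell$ and $J^{-k}\bar r(\eta/\bar r)^{k/3}\le|\rho(L_k)|\le(\eta/\bar r)^{k/3}$ for all $k$;
- (c) $\chi(j)\le J|\rho(j)|$ for $j=\ell$ and for every $j=L_k$.

**Lemma 1 (valid tunings exist).** A valid tuning exists in each of the following cases.

(i) $\xi$ is AR(1) and $|\rho|\ge C_0\varepsilon$, where $C_0$ depends only on $G$.

(ii) $\xi$ is not a pure moving average and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $G$ and the law of $\xi$.

*Proof.* (i) Take $J=2$, $r_0=(4C_*)^{-3}$ and $C_0\ge4C_*/r_0$. Let $\ell\ge1$ be least with $|\rho|^\ell\le r_0$, and put $\bar r=|\rho|^\ell\ge r_0|\rho|$. Both $\varepsilon$ and $\bar r^{4/3}$ are at most $\bar r/(4C_*)$, which gives (a).

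Let $L_k=i\ell$, where $i\ge1$ is least with $\bar r^{\,i}\le(\eta/\bar r)^{k/3}$. Since $\eta/\bar r\ge\bar r^{1/3}$, we have $i\le k$, and (b) follows. Condition (c) is automatic. This choice of $L_k$ works for any $(\ell,\bar r)$ satisfying (a), so $|\rho|^\ell$ need only be known within a factor of two.

(ii) Finitely many predictors span the predictor space. The norm of an element of that space is controlled by its covariances with finitely many of $\xi_0,\xi_{-1},\dots$. Hence $\chi(j)\le J_0\max_{0\le i<d_0}|\rho(j+i)|$ for some $J_0,d_0$. Any $d_0$ consecutive lags therefore contain a *regular* lag, meaning one with $\chi\le J_0|\rho|$.

Since $\rho(j)\ne0$ infinitely often, $\Xi$ is not nilpotent. Its Jordan form gives $\chi(j+1)\ge c\chi(j)>0$ for some $c\in(0,1)$. Put $J=\max(1+d_0,J_0c^{-d_0})$.

Choose a regular $\ell$ so large that $\bar r=|\rho(\ell)|$ satisfies $\bar r^{1/3}\le1/(4C_*)$ and $J_0\bar r\le\bar r^{1/9}$. With $\varepsilon_0=\bar r^{4/3}$, condition (a) holds. Let $L_k$ be the first regular lag, at least $\ell$, with $|\rho(L_k)|\le(\eta/\bar r)^{k/3}$. As $\chi(k\ell)\le\bar r^{k/9}\le(\eta/\bar r)^{k/3}$, we have $L_k\le k\ell+d_0$. The lower bound on $|\rho(L_k)|$ is immediate if $L_k=\ell$. Otherwise, comparison with the preceding regular lag gives $|\rho(L_k)|\ge J_0^{-1}c^{d_0}(\eta/\bar r)^{k/3}$. ∎

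## 3. Results and Discussion

### 3.1 Proposed product-score monitor

**Bounded scores.** Let $\psi_c(x)=\operatorname{sign}(x)\min(|x|,c)$, and let $(\xi,\zeta)$ denote $(\xi_t,\zeta_t)$ at a generic time. Define
$$u=\psi_1,\qquad v(x)=\min(x^2,1)-\mathbb E\min(\zeta^2,1),\qquad w=\frac{\mathbb E[\xi\psi_c(\zeta)]}{\mathbb E[\xi\psi_1(\zeta)]}\,\psi_1-\psi_c .$$
The first two are the scores of [1], up to normalization. The third satisfies $\mathbb E[\xi w(\zeta)]=0$.

Fix $c\in(0,1)$ so that $\mathbb E[\xi\zeta w'(\zeta)]>0$. Any small $c$ works, because the first term of $w$ contributes a positive amount of order $c$ and the second contributes $o(c)$. All three scores are bounded by 1, are 2-Lipschitz, and are constant on each side of $[-1,1]$.

**Product scores.** A *block of order $k$* consists of the times $t_0+j\ell$, $0\le j\le k$, and the time $t_0+k\ell+L_k$. For trial values $(m,s)$, let $R_0,\dots,R_k,R_*$ be the residuals $(X-m)/s$ at these times. For a number $\beta$, set
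$$A_{-1}=0,\quad A_0=u(R_0),\quad A_j=v(R_j)A_{j-1}-\beta A_{j-2},\qquad B_k=A_kw(R_*). \tag{2}$$

The odd score $u$ starts a signal, and each even score $v$ passes it on with a multiplier of order $\rho(\ell)$. When $m$ is correct, symmetry keeps this signal out of $\mathbb EA_k$. A location error lets a proportional part of it through. The β term cancels the covariance of neighbouring factors, which leaves outliers a multiplier of only order η per step.

**Estimator of order $k$.** Fill a window with successive blocks, each starting $\ell$ steps after the previous one ends.

1. From the first observations of the blocks, compute the median $\tilde m$. Let $\tilde s$ be their interquartile range divided by $2G^{-1}(3/4)$.
2. Let $\hat\beta$ be the block average of $v(R_0)v(R_1)$ at $(\tilde m,\tilde s)$.
3. With $\beta=\hat\beta$, let $(\hat\mu,\hat\sigma)$ minimize $\max(|\bar A_k|,|\bar B_k|)$ over $|m-\tilde m|,|s-\tilde s|\le2K_0\eta\tilde s$.

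Bars denote block averages, ties are broken lexicographically, and $K_0=K_0(G)$ is fixed below. Put
$$n_k(\delta)=\lceil \ell\,(C_*/\eta)^{2k+3}\log(2/\delta)\rceil .$$

**Algorithm 1.** At time $t$, consider each $k\ge1$ for which $n=n_k(\alpha/(8t^2k^2))\le t/2$. Compute the order-$k$ estimates $(\hat\mu,\hat\sigma)$ from the first $n$ observations and $(\hat\mu',\hat\sigma')$ from the last $n$. Stop if, for some such $k$,
$$|\hat\mu-\hat\mu'|>3\vartheta^k\max(\hat\sigma,\hat\sigma')\quad\text{or}\quad|\log(\hat\sigma/\hat\sigma')|>2\vartheta^{2k/3}/\bar r .$$

### 3.2 Theoretical properties: detection

#### Contamination bias of product scores

**Lemma 2.** For each $K$ there is $C_1=C_1(G,J,K)$ with the following property. Consider a block of order $k\ge1$ on which the parameters equal $(\mu,\sigma)$, whose lags $\ell\le L_k$ satisfy (c). Put
$$r=\rho(\ell),\quad r'=\rho(L_k),\quad a=(\mu-m)/s,\quad b=\sigma/s,\quad \beta_*=\mathbb E\,v(\zeta_0)v(\zeta_\ell).$$
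Suppose that
$$\varepsilon+|r|^{4/3}\le\eta\le|r|/C_1,\qquad |a|+|b-1|\le K\eta,\qquad|\beta-\beta_*|\le K\eta^2 .$$
Then for every contamination there are numbers $c_A,c_B\in[1/C_1,C_1]$ and $y$, with $y/r^k\in[C_1^{-k},C_1^k]$, such that
$$|\mathbb EA_k-c_A\,a\,y|\le(C_1\eta)^k, \tag{3}$$
$$|\mathbb EB_k-c_B(b-1)r'y|\le C_1(|a|+|r'|^3)|y|+(C_1\eta)^k. \tag{4}$$

*Proof.* Constants $C$ and those in $O(\cdot)$ depend only on $G,J,K$. We choose $C_1$ last, so $\eta/|r|$, $|r|$ and η may be taken as small as needed. Note that $r^2\le\eta$ and $r^4\le\eta^3$.

*Step 1: an operator recursion.* Work in $L^2(N(0,I_d))$, with parity referring to $z\mapsto-z$. Let Π be the projection onto linear functions, and let $Tf(z)=\mathbb E[f(Z_0)\mid Z_\ell=z]$. The operator $T$ preserves the $n$th Wiener chaos and has norm at most $\chi(\ell)^n\le(J|r|)^n$ there [14, Ch. 4]. Thus:

- $\|Tf\|\le Cr^2\|f\|$ if $f$ is even with mean zero;
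- $\|Tf-T\Pi f\|\le C|r|^3\|f\|$ if $f$ is odd;
- $\langle Th,h\rangle=r$.

Let $V=v\circ Q\circ h$, which is even with mean zero. Then $\beta_*=\langle TV,V\rangle$, so $|\beta|\le Cr^2$. The number $\gamma=\langle Vh,h\rangle=\operatorname{Cov}(v(\zeta),\xi^2)$ is positive, because both variables increase with $|\xi|$. Splitting a linear $f$ into a multiple of $h$ and an independent part gives
$$\Pi(Vf)=\gamma\langle f,h\rangle h. \tag{5}$$

Let $V_j$ be the conditional mean of $v(R_j)$ given the state at the $j$th block time. It equals $(1-\varepsilon_j)v(a+bQ(h))$ plus a constant of size at most $\varepsilon_j$, where $\varepsilon_j\le\varepsilon$ is the rate at that time. Hence $\|V_j-V\|_\infty\le C\eta$. Write $V_j^e$ and $V_j^o$ for its even and odd parts. Then
$$V_j^o=\tfrac12(1-\varepsilon_j)\{v(bQ(h)+a)-v(bQ(h)-a)\},$$
so $\|V_j^o\|_\infty\le2|a|$. Also $a\,hV_j^o\ge0$ everywhere, and $V_j^o=2(1-\varepsilon_j)abQ(h)$ where $|Q(h)|\le1/2$. Therefore $\Pi V_j^o=ap_jh$ with $p_j\in[1/C,C]$.

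Let $F_j$ be the conditional mean of $A_j$ given the same state. By the Markov property,
$$F_j=V_jTF_{j-1}-\beta T^2F_{j-2}.$$
Write $F_j=e_j+E_j+O_j$, where $e_j=\mathbb EA_j$, $E_j$ is even with mean zero, and $O_j$ is odd. Terms with index $-1$ vanish. For $j\ge1$,
$$e_j+E_j=V_j^e(e_{j-1}+TE_{j-1})+V_j^oTO_{j-1}-\beta(e_{j-2}+T^2E_{j-2}), \tag{6}$$
$$O_j=V_j^eTO_{j-1}+V_j^o(e_{j-1}+TE_{j-1})-\beta T^2O_{j-2}. \tag{7}$$

*Step 2: the even part contracts at rate η.* Put $N_j=E_j-e_{j-1}V$. The mean-zero part of (6) gives
$$\|N_j\|\le C\big(\eta|e_{j-1}|+r^2\|E_{j-1}\|+r^6\|E_{j-2}\|+|ar|\,\|O_{j-1}\|\big).$$
Taking means in (6) and substituting $E_{j-1}=e_{j-2}V+N_{j-1}$ gives
$$e_j-\langle V_j^o,TO_{j-1}\rangle=\langle V_j,1\rangle e_{j-1}+\langle V_j^e-V,TE_{j-1}\rangle+\langle V,TN_{j-1}\rangle+(\beta_*-\beta)e_{j-2}.$$
Define
$$S_j=|e_j|+\eta|e_{j-1}|+\eta\|E_j\|+\eta^2\|E_{j-1}\|+(r^2/\eta)\|N_j\| .$$
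The two preceding relations, with $\|E_j\|\le|e_{j-1}|+\|N_j\|$, $r^2\le\eta$ and $r^4\le\eta^3$, yield a constant $C_2$ such that
$$|e_j-\langle V_j^o,TO_{j-1}\rangle|\le C_2\eta S_{j-1},\qquad S_j\le C_2\eta S_{j-1}+C_2|ar|\,\|O_{j-1}\| . \tag{8}$$
We may also assume $S_0\le C_2\eta$, since $F_0$ is within $C\eta$ of the odd function $u\circ Q\circ h$.

*Step 3: the odd part evolves at rate $r$.* Put $y_j=\langle O_j,h\rangle$ and $K'=\max\{4J/\gamma,\,2/\mathbb E[\xi u(\zeta)]\}$. We claim that
$$\|O_j\|\le K'|y_j|,\qquad\|\Pi O_j-y_jh\|\le\sqrt\eta\,|y_j|,\qquad \frac{y_j}{ry_{j-1}}\in[\gamma/2,2\gamma]\ \ (j\ge1). \tag{9}$$
This holds at $j=0$, where $y_0\ge\mathbb E[\xi u(\zeta)]/2$ and $O_0$ is a function of $h$ bounded by 1.

Suppose it holds through $j-1$. We may assume $C_2\eta\le\gamma|r|/4$. Iterating (8) and summing a geometric series gives
$$S_i\le(C_2\eta)^{i+1}+C|ay_i|\le C\eta|y_i|\qquad(i\le j-1). \tag{10}$$
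The linear function $f=T\Pi O_{j-1}$ satisfies
$$\|f\|\le J(1+\sqrt\eta)|ry_{j-1}|,\qquad \langle f,h\rangle=ry_{j-1}(1+O(\sqrt\eta)).$$
In (7), the first term is $Vf+O(\eta|ry_{j-1}|)$. The second has norm at most $C|a|S_{j-1}\le C\eta^2|y_{j-1}|$. The third has norm at most $Cr^4|y_{j-2}|\le C|r|^3|y_{j-1}|$. Therefore
$$O_j=Vf+O(\eta|ry_{j-1}|).$$
With (5), this proves (9) at $j$. So (9) and (10) hold for all indices.

*Step 4: conclusion.* By (8)–(10),
$$e_k=a\,ry_{k-1}\{p_k+O(\sqrt\eta+\eta/|r|)\}+O((C_2\eta)^{k+1}).$$
This is (3) with $y=y_k$.

Let $T'$ be the analogue of $T$ at lag $L_k$, and let Ω be the conditional mean of $w(R_*)$ given the state. Since Ω is a bounded function of $h$,
$$\mathbb EB_k=\langle T'F_k,\Omega\rangle=r'y\,(1+O(\sqrt\eta))\langle\Omega,h\rangle+O(|r'|^3|y|+S_k).$$
Here $\langle\Omega,h\rangle=(1-\varepsilon_*)\mathbb E[\xi w(b\zeta)]+O(|a|)$, where $\varepsilon_*$ is the rate at the last block time. The map $b\mapsto\mathbb E[\xi w(b\zeta)]$ vanishes at 1 and has a positive derivative there. With (10), this gives (4). ∎

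#### Consistent estimation

**Proposition 1.** For suitable $K_0(G)$ and $C_*(G,J)$, the following holds under any valid tuning. If a window has constant parameters $(\mu,\sigma)$ and length at least $n_k(\delta)$, then for every contamination, with probability at least $1-\delta$,
$$|\hat\mu-\mu|\le\sigma\vartheta^k,\qquad|\log(\hat\sigma/\sigma)|\le\min\{\vartheta^{2k/3}/\bar r,\ 0.1\}.$$

*Proof.* We use the following inequality [15]. Suppose the transition operator of a stationary Markov chain has norm at most 1/2 on mean-zero square-integrable functions. Then an average of $N$ time-dependent functions of the chain, each bounded by $M$, deviates from its mean by more than $x$ with probability at most $2\exp\{-Nx^2/(6M^2)\}$.

Generate $(I_t,W_t)$ from independent uniform variables. The states and uniforms of successive blocks form such a chain, with norm at most $\chi(\ell)\le1/2$.

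Each $(X_t-\mu)/\sigma$ has distribution function within ε of $G$. Apply the inequality to the empirical distribution function at the six points $G^{-1}(i/4\pm3\eta)$, $i=1,2,3$, with tolerance η. With probability at least $1-\delta/2$,
$$|\tilde m-\mu|+|\tilde s-\sigma|\le K_0\eta\sigma,$$
which defines $K_0$. The search box then contains $(\mu,\sigma)$, and all its points satisfy $|a|+|b-1|\le16K_0\eta$. At such points
$$\mathbb E\,v(R_0)v(R_1)=\langle TV_0,V_1\rangle=\beta_*+O(r^2\eta+\eta^2).$$
Choose $K\ge16K_0$ so that this error is at most $(K-1)\eta^2$.

Consider the deterministic set $|a|+|b-1|\le K\eta$, $|\beta-\beta_*|\le K\eta^2$. On it, $A_k$, $B_k$ and $v(R_0)v(R_1)$ are bounded by $2^k$ and are $C^k$-Lipschitz in $(a,b,\beta)$, uniformly in the data. A block and the gap after it occupy at most $(J+2)k\ell$ times. Take a net of $(C/\eta)^{3k+3}$ points and a union bound. For large $C_*$, with probability at least $1-\delta/2$, all three block averages are uniformly within $\eta^{k+1}$ of their means. In particular $|\hat\beta-\beta_*|\le K\eta^2$, so Lemma 2 applies throughout the search box.

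By (b), $|r'|^3|y|\le(C_1\eta)^k$. Hence (3) and (4) bound the objective at $(\mu,\sigma)$, and so at the minimizer, by $(C\eta)^k$.

Every block has $c_A,c_B\ge1/C_1$, and all the $y$ have the sign of $r^k$, so the leading terms cannot cancel across blocks. Let $\bar y\ge(\bar r/(2C_1))^k$ be the average of $|y|$ at the minimizer. Then (3) and (4) give, in turn,
$$|a|\,\bar y\le(C\eta)^k,\qquad|b-1|\,|r'|\,\bar y\le(C\eta)^k .$$
With the lower bound in (b), we obtain $|a|\le(C\eta/\bar r)^k$ and $|b-1|\le(C\eta/\bar r)^{2k/3}/\bar r$. Also $|b-1|\le K\eta$. Taking $C_*$ large completes the proof. ∎

#### Anytime false-alarm control and detection delay

**Theorem 1 (no detectability boundary).** Assume model (1) and a valid tuning, which exists in both cases of Lemma 1. Then Algorithm 1 has level α. For any nonzero change put
$$\kappa_*=\min\{1,\max(\kappa_\mu,\kappa_\sigma^{3/2})\},\qquad \Gamma=\frac{2\log(C_*/\eta)}{\log(1/\vartheta)},\qquad D=\lceil C'\kappa_*^{-\Gamma}\log(2\tau/\alpha)\rceil,$$
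where $C'$ depends only on $C_*,\ell,\bar r,\varepsilon$. If $\tau\ge D$, then for every contamination
$$\Pr(\tau<\hat t\le\tau+D)\ge1-\alpha .$$

*Proof.* Since $\sum_{t,k}2\alpha/(8t^2k^2)<\alpha$, with probability at least $1-\alpha$ the conclusion of Proposition 1 holds for every window used that does not straddle a change. On this event no alarm occurs under $H_0$, or up to time τ under $H_1$.

Let $k$ be least with $\vartheta^k\le(\bar r/6)^{3/2}\kappa_*$. Then $(C_*/\eta)^{2k}=\vartheta^{-k\Gamma}$ is at most a constant times $\kappa_*^{-\Gamma}$. For large $C'$ this gives $k\le D\le\tau$. It follows that the window length at $t=\tau+D\le2\tau$ is at most $D$. The first window is then pre-change and the last is post-change.

Either $\kappa_\mu\ge6\vartheta^k$ or $\kappa_\sigma\ge6\vartheta^{2k/3}/\bar r$. In each case the triangle inequality forces an alarm. ∎

### 3.3 Theoretical properties: limits for every detector

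In this section the inliers are Gaussian AR(1), normalized so that $(\mu_0,\sigma_0)=(0,1)$. The detector may know τ and all inlier parameters. Let φ and ν be the standard normal and Cauchy densities. Auxiliary notation from Section 3.2 is not carried over.

#### Constructing outlier processes

We use the algebraic formalism of cluster expansions [16]. Consider families $f=(f_S)$ indexed by finite sets of times, where $f_S$ is a function of $(x_t)_{t\in S}$. Define
$$(ff')_S=\sum_{B\subset S}f_Bf'_{S\setminus B},\qquad f^{[x]}_S=x^{|S|}f_S .$$
This product is commutative and associative, and $f\mapsto f^{[x]}$ respects it. The series for $\exp f$ (when $f_\emptyset=0$) and $\log f$ (when $f_\emptyset=1$) are finite in each component.

Identify a process with its family of finite-dimensional densities. Identify a density $q$ with the family equal to $q$ on singletons and zero elsewhere, so that $\exp q$ is the i.i.d. process. Replacing each term of a process $P$, independently with probability $x$, by that of an independent process $\tilde P$ gives the process
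$$P^{[1-x]}\tilde P^{[x]} . \tag{11}$$

Call $f$ *centered* if $f_\emptyset=0$ and each $f_B$ integrates to zero in each variable. For any process $P$, the components of $\log P$ with $|B|\ge2$ have this property. Indeed, split $P=P_0+P_1$ according to whether $t\notin S$ or $t\in S$. Then $P_1^2=0$, so $\log P=\log P_0+P_1/P_0$, and $\int P_1\,dx_t=P_0$.

For a positive function $q$, write $\|f_B\|_q=\sup|f_B|/\prod_{t\in B}q(x_t)$. The next proof is the classical induction for hard-core gases; see [17].

**Lemma 3 (positivity).** Let $q$ be a positive density and let $f$ be centered, with
$$\sum_{B\ni t}2^{|B|}\|f_B\|_q\le s\le1\quad\text{for all }t .$$
Then $\exp(q+f)$ is a process. If also $f_B=0$ for $B\subset[1,\tau]$, its Kullback–Leibler divergence from $\exp q$ on $[1,\tau+D]$ is at most $Ds^2/4$.

*Proof.* Put $U_S=\exp(q+f)_S/\prod_{t\in S}q(x_t)$ and $\hat f_B=f_B/\prod_{t\in B}q(x_t)$. For $t\in S$,
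$$U_S=U_{S\setminus t}+\sum_{t\in B\subset S}\hat f_BU_{S\setminus B}.$$
Induction on $|S|$ gives $|U_S/U_{S\setminus t}-1|\le s/2$, since the induction hypothesis implies $0<U_{S\setminus B}/U_{S\setminus t}\le2^{|B|-1}$. So all components are positive. Integrating the recursion against $q(x_t)$ proves consistency, and Kolmogorov's theorem gives the process.

The conditional density at time $t$, divided by $q$, equals 1 for $t\le\tau$ and is within $s/2$ of 1 afterwards. The chain rule and $\mathrm{KL}\le\chi^2$ finish the proof. ∎

Let $P$ and $P'$ be the inlier processes without and with the change. Put $c=\log P$ and $\Delta=\log P'-\log P$. Then Δ is centered, and $\Delta_B=0$ for $B\subset[1,\tau]$.

**Lemma 4 (cumulant bounds).** Fix $\lambda\in(0,1/10]$ and let $g(x)=e^{-(1/2-\lambda)x^2}$. There is $C_3=C_3(\lambda)$ such that, if $|\rho|,\kappa\le1/C_3$, then for all $t,j\ge1$
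$$\sum_{B\ni t,\,|B|=j}\|c_B\|_g\le C_3^j|\rho|^{j-1},\qquad\sum_{B\ni t,\,|B|=j}\|\Delta_B\|_g\le\kappa\,C_3^j|\rho|^{j-1}.$$

*Proof.* Let $k_s(x,\cdot)$ be the $N(sx,1-s^2)$ density minus φ. Consider complex $s,m_i,l_i$ of modulus at most ϱ, and put $z_i=e^{-l_i}(x_i-m_i)$ for real $x_i$. Then
$$\operatorname{Re}\frac{(z_2-sz_1)^2}{1-s^2}\ge x_2^2-C\varrho(1+x_1^2+x_2^2).$$
Fix $\varrho=\varrho(\lambda)$ small. Since $k_0=0$, the Schwarz lemma in $s$ gives a constant $K_1\ge1$ with
$$|e^{-l_1}\varphi(z_1)|\le K_1e^{-(1-\lambda)x_1^2/2},\qquad|e^{-l_2}k_s(z_1,z_2)|\le K_1|s|\,e^{\lambda x_1^2/2-(1-\lambda)x_2^2/2}. \tag{12}$$

For an entire function $f_B$, let $\|f_B\|_*$ be the supremum of $\|f_B(z)\prod_{i\in B}e^{-l_i}\|_g$ over all such $(m_i,l_i)_{i\in B}$. For $B=\{t_1<\dots<t_j\}$ define
$$b_B=\varphi(x_{t_1})\prod_{i<j}k_{\rho^{t_{i+1}-t_i}}(x_{t_i},x_{t_{i+1}}).$$
These are density versions of the centered moments in [18]. By (12), $\|b_B\|_*\le K_1^j|\rho|^{t_j-t_1}$.

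Let $P^{(t)}$ be the part of $P$ indexed by subsets of $[1,t]$. Let $c^{(t)}$ be the part of $c$ indexed by sets with maximum $t$. As $(c^{(t)})^2=0$, we have $P^{(t)}=P^{(t-1)}(1+c^{(t)})$, and $1+c^{(t)}$ has inverse $1-c^{(t)}$.

Now write each transition density as $\varphi+k$, expand, and group terms by the last factor φ. This gives
$$P^{(t)}-P^{(t-1)}=\sum_{\max B=t}b_BP^{(\min B-1)}.$$
Divide by $P^{(t-1)}$ and use $b_Bc^{(i)}=0$ for $i\in B$:
$$c^{(t)}=\sum_{\max B=t}b_B\prod_{\min B<i<t,\ i\notin B}(1-c^{(i)}). \tag{13}$$

Suppose $\rho\ne0$; otherwise only singletons occur. The norm $\|f\|=\sum_SR^{|S|}\|f_S\|_*$, with $R=1/(8K_1|\rho|)\ge1$, is submultiplicative. If $\|c^{(i)}\|\le2K_1R$ for all $i<t$, then (13) gives
$$\|c^{(t)}\|\le K_1R\sum_{n\ge0}|\rho|^n(K_1R+1+2K_1R)^n\le2K_1R .$$
So this bound holds for all $t$. By translation invariance,
$$\sum_{B\ni t,\,|B|=j}\|c_B\|_*\le2jK_1(8K_1|\rho|)^{j-1},$$
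which proves the first inequality.

For the second, substitute $(m_i,l_i)=\omega(\mu_1,\log\sigma_1)$ for $i>\tau$, and zero for $i\le\tau$, into $c_B(z)\prod e^{-l_i}$. The result is holomorphic for $|\omega|\le\varrho/(2\kappa)$. It equals $c_B$ at $\omega=0$ and $(\log P')_B$ at $\omega=1$. The Schwarz lemma gives $\|\Delta_B\|_g\le(4\kappa/\varrho)\|c_B\|_*$. ∎

#### Exact masking below the transition

**Theorem 2.** Let the inliers be Gaussian AR(1). There is an absolute $c_0>0$ with the following property. If $|\rho|\le c_0\varepsilon$ and a change has size $\kappa\le c_0\varepsilon$, then for every τ and every level-α detector, some dynamic contamination gives $\Pr(\hat t<\infty)\le\alpha$ under that change.

*Proof.* Take $\lambda=1/10$ and $f=-\Delta^{[(1-\varepsilon)/\varepsilon]}$. Since $g\le C\nu$, Lemma 4 gives, for small $c_0$,
$$\sum_{B\ni t}2^{|B|}\|f_B\|_\nu\le\kappa\sum_{j\ge1}(C/\varepsilon)^j|\rho|^{j-1}\le1 .$$
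By Lemma 3, $\exp(\nu+f)$ is a process. Draw the outliers from it, independently of everything else, and use the constant rate ε. By (11), the changed stream has law
$$\exp\big((c+\Delta)^{[1-\varepsilon]}+\varepsilon\nu+f^{[\varepsilon]}\big)=\exp\big(c^{[1-\varepsilon]}+\varepsilon\nu\big).$$
This is the law of the unchanged stream with i.i.d. Cauchy outliers, so the alarm probability is at most α. The same bound then holds conditionally on some realization of the outlier sequence. Take $H(t)$ to be the point mass at its $t$th value. ∎

#### Delay above the transition

**Theorem 3.** Let the inliers be Gaussian AR(1), and fix $p\in(0,1)$. There are $C_p\ge2$ and $\varepsilon_p>0$ such that the following holds when $\varepsilon\le\varepsilon_p$, $\varepsilon\le|\rho|\le\varepsilon^p$ and $\alpha\le1/16$. Fix a change of size $0<\kappa\le|\rho|/2$. If a level-α detector satisfies $\Pr(\hat t\le\tau+D)\ge1/2$ under this change for every dynamic contamination, then
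$$D\ge\Big(\frac{|\rho|}{2\kappa}\Big)^{\Gamma_p}\log\frac1\alpha,\qquad\Gamma_p=\frac{2(1-p)\log(1/\varepsilon)}{\log(C_p|\rho|/\varepsilon)} .$$

*Proof.* Take $\lambda=p/20$ and put
$$q=(1-\varepsilon)\varphi+\varepsilon\nu,\qquad M=\sup_xe^{\lambda x^2}g(x)/q(x)\ge1 .$$
Since $q\ge(\varphi/2)^{1-p/3}(\varepsilon\nu)^{p/3}$, we have $M\le C\varepsilon^{-p/3}$. Thus, for small $\varepsilon_p$,
$$M\le\varepsilon^{-p}\quad\text{and}\quad M^2|\rho|\ \text{is as small as required}. \tag{14}$$

By Lemma 4, choose $C_p\ge2$ so that the sums of $2^j\|\Delta_B\|_\nu$ and of $4^j\|\Delta_B\|_g$, over $B\ni t$ with $|B|=j$, are both at most $\kappa C_p^j|\rho|^{j-1}$. Put $x=C_p|\rho|/\varepsilon\ge2$, and let $n\ge0$ be the largest integer with $x^n\le|\rho|/(2\kappa)$.

Construct the outliers as in Theorem 2, but keep only the components of $f$ with $|B|\le n$. Lemma 3 applies because $(\kappa/|\rho|)\sum_{j=1}^nx^j\le1$. The unchanged and changed streams now have laws
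$$\exp(q+\bar c)\quad\text{and}\quad\exp(q+\bar c+\bar\Delta).$$
Here $\bar c$ is the part of $c^{[1-\varepsilon]}$ with $|B|\ge2$, and $\bar\Delta$ is the part of $\Delta^{[1-\varepsilon]}$ with $|B|>n$.

By (14), $\sum_{j\ge2}(4MC_3)^j|\rho|^{j-1}\le1$, so $\exp(q+\bar c^{[2]})$ is a process. For $\bar\Delta^{[2]}$, the sum in Lemma 3 is at most
$$\frac{\kappa}{|\rho|}\sum_{j>n}(C_pM|\rho|)^j\le\frac{2\kappa}{|\rho|}(C_pM|\rho|)^{n+1}=:s .$$
Write $C_pM|\rho|=x^{1-\theta}$, where $\theta=\log(1/(M\varepsilon))/\log x\ge\max(1,\Gamma_p/2)$. Since $x^{n+1}>|\rho|/(2\kappa)$,
$$s\le(2\kappa/|\rho|)^{\theta}\le(2\kappa/|\rho|)^{\Gamma_p/2}\le1 .$$

By (11), both streams arise by mixing the process $\exp(q+\bar c^{[2]})$, using fair coins, with a second process. That second process is $\exp q$ for the unchanged stream and $\exp(q+\bar\Delta^{[2]})$ for the changed one. Data processing and Lemma 3 bound the divergence of the changed from the unchanged stream on $[1,\tau+D]$ by $Ds^2/4$.

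The event $\{\hat t\le\tau+D\}$ has probability at least 1/2 for the changed stream and at most α for the unchanged one. Hence
$$Ds^2/4\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).\qquad∎$$

**Corollary 1 (minimax delay exponent).** Let the inliers be Gaussian AR(1) with $|\rho|\ge C_0\varepsilon$, for a large absolute $C_0$. Fix $\alpha\le1/16$. Take Γ from the tuning in Lemma 1(i), and put $\tau=\lceil\kappa^{-2\Gamma}\rceil$.

Let $D^*(\kappa)$ be the least $D$ for which some level-α detector has $\Pr(\hat t\le\tau+D)\ge1/2$ for all changes of size κ and all dynamic contaminations. As $\kappa\to0$, the lower and upper limits of $\log D^*(\kappa)/\log(1/\kappa)$ are both within absolute constant factors of
$$\Gamma_0=\frac{2\log(1/\varepsilon)}{\log(|\rho|/\varepsilon)} .$$
If only location changes are considered, both limits equal $(1+o(1))\Gamma_0$ as $|\rho|/\varepsilon\to\infty$ with $|\rho|\le\varepsilon^{3/4}$.

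*Proof.* Theorem 1 bounds the upper limit by $3\Gamma/2$, and by Γ for location changes. Since $\vartheta\le1/2$, we have $\Gamma\le C\log(1/\eta)/\log(\bar r/\eta)$. If $\varepsilon\le\bar r^{4/3}$, this is bounded, while $\Gamma_0\ge2$. Otherwise $\varepsilon\le\eta\le2\varepsilon$ and $\bar r\ge r_0|\rho|$, so again $\Gamma\le C\Gamma_0$.

For $|\rho|\le\sqrt\varepsilon$, the lower bound is Theorem 3 with $p=1/2$. For $|\rho|>\sqrt\varepsilon$ we have $\Gamma_0\le4$. The lower limit is then at least 2, because the uncontaminated Gaussian streams have divergence at most $C(\rho)\kappa^2D$.

In the last regime, eventually $\bar r=|\rho|$ and $\varepsilon\le\eta\le2\varepsilon$, so $\Gamma=(1+o(1))\Gamma_0$. Theorem 3 with arbitrarily small $p$ matches this. ∎

#### History-adaptive contamination

A *history-adaptive* contaminant may choose $H(t)$ as a function of $X_1,\dots,X_{t-1}$. It sees nothing else, and the replacement times remain independent.

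**Theorem 4.** Let the inliers be Gaussian AR(1), and fix $p\in(0,1)$. There is $c_p>0$ such that, if $\varepsilon\le c_p$, $|\rho|\le\varepsilon^p$ and $\kappa\le c_p\varepsilon$, a history-adaptive contaminant of rate ε can give the changed stream exactly the law of the unchanged stream with i.i.d. Cauchy outliers.

*Proof.* Use $\lambda,g,q,M$ from Theorem 3, so that (14) holds. For the unchanged stream, let $\pi_t$ be the density of $Y_t$ given the earlier observations. The predictive density of $X_t$ is $q_t=(1-\varepsilon)\pi_t+\varepsilon\nu$. On observing $X_t=x$, Bayes' rule gives
$$\pi_{t+1}=\varphi+\omega\,k_\rho(x,\cdot)+(1-\omega)\int\pi_t(z)k_\rho(z,\cdot)\,dz,\qquad\omega=\frac{(1-\varepsilon)\pi_t(x)}{q_t(x)} . \tag{15}$$

For the changed inliers, let $\tilde\varphi_t$ be the marginal density and $\tilde\varphi_{t+1}+\tilde k_t(x,\cdot)$ the transition density. Let $\tilde\pi_t$ be the density of the changed $Y_t$ given the earlier observations. Choose $H(t)$ with density
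$$\nu-(1-\varepsilon)(\tilde\pi_t-\pi_t)/\varepsilon . \tag{16}$$
As long as (16) is nonnegative, $X_t$ has predictive density $q_t$. Moreover, $\tilde\pi_{t+1}$ then obeys (15) with $\tilde\varphi_{t+1},\tilde k_t,\tilde\pi_t$ and the weight $\tilde\omega=(1-\varepsilon)\tilde\pi_t(x)/q_t(x)$. It remains to prove nonnegativity.

By (12) and the Schwarz lemma,
$$\|k_\rho(x,\cdot)\|_g+\|\tilde k_t(x,\cdot)\|_g\le C|\rho|e^{\lambda x^2},\qquad\|(\tilde k_t-k_\rho)(x,\cdot)\|_g\le C\kappa|\rho|e^{\lambda x^2},$$
and $\|\tilde\varphi_t-\varphi\|_g\le C_4\kappa$. We claim that, for every history,
$$\|\pi_t-\varphi\|_g\le1/(2M),\qquad\|\tilde\pi_t-\pi_t\|_g\le2C_4\kappa .$$
Both bounds hold at $t=1$. Suppose they hold at $t$. Then (16) is nonnegative, because $g\le C\nu$ and $\kappa\le c_p\varepsilon$. Also $q_t\ge q/2$ and $\pi_t\le g$, so
$$\omega e^{\lambda x^2}\le2M,\qquad|\tilde\omega-\omega|e^{\lambda x^2}\le4MC_4\kappa .$$
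Substituting in (15) and its counterpart gives
$$\|\pi_{t+1}-\varphi\|_g\le CM|\rho|,\qquad\|\tilde\pi_{t+1}-\pi_{t+1}\|_g\le C_4\kappa+CM|\rho|\kappa .$$
By (14), the induction closes. ∎

## 4. Discussion

Take Gaussian AR(1) inliers with small ε and $\rho=\varepsilon^{4/5}$. The dependence is very weak, yet under dynamic contamination every location change is detectable, with a delay exponent that tends to 10 as $\varepsilon\to0$. If the contaminant can read past observations, all changes up to a multiple of ε are invisible. No concentration argument can therefore carry Theorem 1 over to the history-adaptive model.

The results have the following limits.

- The constants are not optimized, and delays near the transition are necessarily very long. No claim is made about practical sample sizes, and no numerical study is reported.
- The detector requires $G$, the envelope ε and a valid tuning. Its guarantee relies on independent replacement times, so it does not cover outlier patches.
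- The lower bounds concern Gaussian AR(1) inliers only.

Three questions remain open: the behaviour for $c_0\varepsilon<|\rho|<C_0\varepsilon$, whether the factor 3/2 in the scale exponent is needed, and history-adaptive masking under strong dependence.

## 5. Conclusion

The detectability boundary under dynamic Huber contamination depends on the joint law of the inliers. For Gaussian AR(1) streams it is present when the autocorrelation is at most a small multiple of the contamination rate, and absent when it is at least a large multiple. In the second case contamination lengthens the delay but cannot prevent detection.

## Novelty Statement

The contributions claimed are the product scores, the phase transition, the delay exponent, and the identifiability gap between dynamic and history-adaptive contamination. To my knowledge these have not appeared before. The scores $u$ and $v$, the two-window comparison, the Markov-chain concentration inequality and the cluster-expansion tools come from the works cited.
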